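# On Variational Inference in Over-specified Biclustering Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Li (2021) asked how the variational estimator of a biclustering model behaves when too many classes are fitted. We study this question for global maximizers of the evidence lower bound (ELBO), with a fixed identifiable true model, fixed fitted class numbers, and both dimensions of order $m$.

For one-parameter exponential families, with a compact parameter set and fitted class weights bounded below by a small constant, the fitted matrix keeps the parametric mean squared error $m^{-2}$. We obtain the joint limit law of this error and the ELBO gain in terms of eigenvalues of independent Gaussian matrices.

The bound on the weights cannot be dropped. For Gaussian responses with free weights, surplus classes in both modes, and at least three surplus classes in total, the error is $m^{-1+o(1)}$. The ELBO gain is then asymptotic to an explicit multiple of $\log m$.

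## 1. Introduction

A biclustering model describes a data matrix through latent row and column classes. Its likelihood sums over all labelings, so it is usually fitted by mean-field variational inference (VI). When the numbers of classes are known, the variational estimator recovers the labels and behaves like the complete-data estimator (Brault et al., 2020; Fang and Li, 2021).

In applications these numbers are unknown, and a search over model sizes includes models that are too large. Fang and Li (2021) expected the surplus classes to split true classes, and left the misspecified case open. Splitting alone says little about accuracy, because a split can follow the noise. Least squares with one surplus class already has error of order $m^{-1}$ per entry, compared with $m^{-2}$ for known labels.

We show that the behavior of VI depends on whether the fitted weights have a positive lower bound, which we call a *floor*. The true model and the fitted class numbers are fixed throughout.

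- **With a small fixed floor**, as in the definition of Fang and Li, VI attains the rate $m^{-2}$ in one-parameter exponential families. We find the limit law of its error. The mean of this law is bounded independently of the number of surplus classes.
- **Without a floor**, in the Gaussian model, VI loses a factor $m^{1-o(1)}$ when both modes are over-specified and there are at least three surplus classes.

The first result uses the inaccuracy of the mean-field approximation. A spurious interaction between large row and column classes would make their labels dependent under the posterior. A product distribution pays more for that dependence than it can gain from the noise. Small classes can avoid this cost, which leads to the second result.

Section 2 introduces the model. Sections 3 and 4 treat the estimator with and without a floor, and Section 5 concludes. Proofs are in the appendices.

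**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ do not depend on $m$, and $a\lesssim b$ means $a\le Cb$. "With high probability" (w.h.p.) means with probability tending to one.

## 2. Preliminary

Row labels $z_i^*\in[J_1]$, $i\le m_1$, and column labels $w_j^*\in[J_2]$, $j\le m_2$, are independent with laws $\pi^*$ and $\rho^*$. Given the labels, the entries $Y_{ij}$ are independent with density
$$f_\theta(y)=\exp\{\theta y-\psi(\theta)\},\qquad \theta=\Theta^*_{ij}:=\theta^*_{z_i^*w_j^*},$$
with respect to a fixed measure.

**Approximation via variational inference.** We fit $K_1=J_1+e_1$ row classes and $K_2=J_2+e_2$ column classes, with $e_1,e_2\ge0$ fixed. For a labeling $\omega=(z,w)$, let $\Theta_\omega=(\theta_{z_iw_j})$. For a product law $q=\prod_i u_i\prod_jv_j$ and weights $\pi,\rho$,
$$\mathrm{ELBO}=\mathbb E_q\log f(Y\mid\Theta_\omega)-\sum_iKL(u_i\|\pi)-\sum_jKL(v_j\|\rho).$$
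Let $\mathrm{ELBO}_K$ be its maximum, and $\mathrm{ELBO}_J$ the maximum at the true class numbers. Hats denote any global maximizer. The fitted matrix is
$$\hat\Theta_{ij}=\sum_{k,l}\hat u_{ik}\hat v_{jl}\hat\theta_{kl}.$$

## 3. Estimation Bound of the Over-specified Variational Estimator

**Assumption A1.** The true parameters are fixed. The matrix $\theta^*$ has distinct rows and distinct columns, all true weights are positive, and $m:=m_1\asymp m_2\to\infty$.

**Assumption A2.** Fitted block parameters lie in a compact interval $\mathcal B$ in the interior of the natural parameter space. We have $\psi''>0$ on $\mathcal B$, and the entries of $\theta^*$ are interior to $\mathcal B$.

This covers the Bernoulli, Poisson and unit-variance Gaussian models.

**Assumption A3.** All fitted weights are constrained to be at least a fixed $\gamma$, where
$$0<\gamma<\frac{\min_{a,b}\{\pi_a^*,\rho_b^*\}}{1+\max(e_1,e_2)}.$$

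The upper bound on $\gamma$ allows any true class to receive all the surplus classes.

### 3.1. Theoretical Results

**Classification and parameter consistency.** Each fitted class belongs to a single true class, its *parent*.

**Theorem 1.** *Under A1–A3, w.h.p. there are surjections $a:[K_1]\to[J_1]$ and $b:[K_2]\to[J_2]$ such that*
$$\hat u_{ik}\le e^{-cm}\ \text{ if }a(k)\ne z_i^*,\qquad \hat v_{jl}\le e^{-cm}\ \text{ if }b(l)\ne w_j^*.\tag{1}$$
*Moreover, $\max_{k,l}|\hat\theta_{kl}-\theta^*_{a(k)b(l)}|=O_P(m^{-3/4})$.*

**Limit law.** A GOE matrix is symmetric, with independent $N(0,2)$ entries on the diagonal and $N(0,1)$ entries above it. Pool the eigenvalues of $J_1$ independent GOE matrices of size $J_2$. Let $Q_1$ be the sum of squares of the $e_1$ largest positive ones, or of all positive ones if there are fewer. Define $Q_2$ in the same way from $J_2$ matrices of size $J_1$, using $e_2$.

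**Theorem 2.** *Under A1–A3, jointly in distribution,*
$$\sum_{i,j}\psi''(\Theta^*_{ij})(\hat\Theta_{ij}-\Theta^*_{ij})^2\ \Rightarrow\ \chi^2_{J_1J_2}+Q_1+Q_2,$$
$$2(\mathrm{ELBO}_K-\mathrm{ELBO}_J)\ \Rightarrow\ \tfrac12(Q_1+Q_2),$$
*where $\chi^2_{J_1J_2}$, $Q_1$ and $Q_2$ are independent.*

The chi-square term is the error with known labels, so $Q_1+Q_2$ is the whole cost of over-specification. The limit does not depend on the response family, the true parameter values or $\gamma$. It stops changing once $e_1,e_2\ge J_1J_2$, and the limiting error always has mean at most $J_1J_2(J_1+J_2+4)/2$.

For comparison, consider Gaussian least squares over hard labelings (Gao et al., 2016) with $e_1\ge1$. Splitting a true row class by the signs of its noise row sums lowers the residual sum of squares by at least $cm$. The error matrix $\Delta$ has bounded rank, so w.h.p. $cm\le2\langle Y-\Theta^*,\Delta\rangle\lesssim\sqrt m\|\Delta\|$. Thus $\|\Delta\|^2\gtrsim m$, whereas $\|\hat\Theta-\Theta^*\|^2=O_P(1)$.

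**When the numbers of classes are unknown.**

**Corollary 3.** *Assume A1–A2. Maximize $\mathrm{ELBO}_K-\mathrm{pen}_m(K)$ over a fixed finite set of sizes containing $J$, with a common floor satisfying A3 for each $K\ge J$. Suppose that all penalties are $o(m^2)$ and that $\mathrm{pen}_m(K)-\mathrm{pen}_m(J)\to\infty$ for $K\ge J$, $K\ne J$. Then $J$ is selected w.h.p.*

This includes the BIC-type penalty of Keribin et al. (2015), as well as penalties that diverge arbitrarily slowly.

## 4. The Variational Estimator with Free Weights

Put
$$d=e_1J_2+e_2J_1,\qquad D=e_1e_2+e_1+e_2,\qquad \kappa=D-2+d/2.$$

**Theorem 4.** *Assume A1 and unit-variance Gaussian responses. Maximize the ELBO over all real block parameters and all weights, and let $e_1,e_2\ge1$. Then (1) holds w.h.p., and*
$$2(\mathrm{ELBO}_K-\mathrm{ELBO}_J)\ge(\kappa-o_P(1))\log m.$$
*If also $e_1+e_2\ge3$, then in probability*
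$$\frac{\log\|\hat\Theta-\Theta^*\|^2}{\log m}\to1,\qquad \frac{2(\mathrm{ELBO}_K-\mathrm{ELBO}_J)}{\log m}\to\kappa .$$

In the last case, a logarithmic improvement of the objective comes with a nearly linear increase in error. The first inequality also shows that, with free weights, penalties of size $o(\log m)$ prefer every doubly over-specified Gaussian model to the true one.

**Connection to the literature.** Brault et al. (2020) and Fang and Li (2021) assume known class numbers. For stochastic block models, Wang and Bickel (2017) bound the over-fitted likelihood ratio. Cerqueira and Leonardi (2020) and Cerqueira et al. (2026) show that logarithmic penalties suffice, and our Lemma 5 is a change-of-measure bound of the same kind. These works do not determine the error of an over-specified fit.

In one-way mixtures, surplus locations converge at a fourth-root rate (Chen, 1995). The unrestricted two-component normal likelihood ratio diverges at an iterated-logarithm rate (Hartigan, 1985; Liu and Shao, 2004). Keeping the weights away from zero restores a limit law (Chen et al., 2001). Step 3 of Appendix B is a multivariate form of that classical expansion. The structures behind Theorem 4 are related to the large-average submatrices of Bhamidi et al. (2017).

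**Technical challenges.** For Theorem 2, the ELBO has noise and entropy terms of order $m$, which must be compared up to $o(1)$. We use the mean-field gap to remove the row–column interactions, after which the problem separates into one-way mixtures. For Theorem 4, we prove that a maximizer with small error has a strictly smaller logarithmic gain than $\kappa$. We then show that noise contains spurious biclusters attaining $\kappa$.

## 5. Conclusion

Under A1–A3, over-specified VI splits the true classes and keeps the parametric rate, with an explicit limit law. Theorem 4 shows that the floor is essential for this conclusion.

The results concern global maximizers and do not assert that coordinate ascent finds them. With free weights, we have not determined the error when $e_1=e_2=1$ or when only one mode is over-specified.

## A. Common Tools

Let $W=Y-\psi'(\Theta^*)$. The true classes are $R_a$ and $C_b$, with sizes $N_a$ and $N'_b$. Standard concentration bounds give the following w.h.p.

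- Class proportions converge, $\|W\|_{\rm op}\lesssim\sqrt m$, and $\max|W_{ij}|\lesssim\log m$.
- For all $i,b$, we have $|\sum_{j\in C_b}W_{ij}|\le\sqrt m\log m$, and a fixed positive fraction of these entries satisfy $|W_{ij}|\ge c$. The same holds for columns.

Let $\Lambda$ be the true joint log density of $(z^*,w^*,Y)$. Strong convexity of $\psi$ and the bounded rank of $\Theta_\omega-\Theta^*$ give
$$\mathrm{ELBO}\le\Lambda+Cm-c\,\mathbb E_q\|\Theta_\omega-\Theta^*\|^2.\tag{2}$$

**Lemma 5.** *Consider $m^{O(1)}$ fixed nonnegative functions of $Y$, each with integral at most $m^{O(1)}$. W.h.p. all are at most $m^Ce^\Lambda$. The marginal likelihood obeys this bound uniformly over all weights and over $\theta_{kl}\in\mathcal B$, or over $|\theta_{kl}|\le m$ in the Gaussian case.*

*Proof.* W.h.p., rows $i,i'$ have the same true class exactly when
$$\max_{i''\ne i,i'}|\langle Y_i-Y_{i'},Y_{i''}\rangle|\le m^{3/4},$$
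and likewise for columns. On this event $\mathcal R$, the data determine the labels up to $J_1!J_2!$ choices. Hence $\mathbb E[1_{\mathcal R}\,\phi(Y)e^{-\Lambda}]\le J_1!J_2!\int\phi$ for each function $\phi$. Apply Markov's inequality and a union bound.

For the likelihood, round $\theta$ to a grid of mesh $m^{-10}$ and round the weights upward to multiples of $m^{-3}$. This lowers the log likelihood by at most $o(1)$, and the rounded function has integral at most 2. ∎

**Reduced states.** A *state* $x$ consists of:

- surjective parent maps $a,b$;
- a product law $q$ under which each label is a child of its true class;
- parameters $\theta_{kl}=\theta^*_{a(k)b(l)}+\eta_{kl}$;
- weights $\sigma,\tau$ that sum to one over the children of each parent.

Write $u^k=(u_{ik})_i$, $v^l=(v_{jl})_j$, $n_k=\sum_iu_{ik}$ and $n'_l=\sum_jv_{jl}$. Define
$$F(x)=\sum_{k,l}\{\eta_{kl}(u^k)^\top Wv^l-n_kn'_l\psi_{kl}\}-H,\qquad H=\sum_iKL(u_i\|\sigma)+\sum_jKL(v_j\|\tau).$$
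Here $\psi_{kl}=\psi(t+\eta_{kl})-\psi(t)-\psi'(t)\eta_{kl}$ at $t=\theta^*_{a(k)b(l)}$, and each divergence is taken within the relevant parent.

At the weights $\pi_k=N_{a(k)}\sigma_k/m_1$ and $\rho_l=N'_{b(l)}\tau_l/m_2$,
$$\mathrm{ELBO}=\tilde\Lambda+F(x),\tag{3}$$
where $\tilde\Lambda\ge\Lambda$ is $\Lambda$ with the true weights replaced by the empirical proportions. Taking $\eta=0$ and splitting each parent evenly gives $\mathrm{ELBO}_K\ge\tilde\Lambda$ w.h.p., with or without the floor.

If a maximizer satisfies (1), delete the small probabilities, renormalize, and let $\sigma,\tau$ be the averages of $u_i,v_j$ within each parent. This *pruned state* satisfies
$$\mathrm{ELBO}_K\le\tilde\Lambda+F(x)+o(1).\tag{4}$$
Its fitted matrix differs from $\hat\Theta$ by $O(e^{-cm})$.

## B. Proofs of Theorems 1 and 2 and Corollary 3

**Step 1: classification.** Replacing $\hat\pi$ by the average $\bar u$ of the $\hat u_i$ raises the ELBO by $m_1KL(\bar u\|\hat\pi)$. By Lemma 5, this is $O(\log m)$. Thus every fitted row class has mass at least $\gamma m_1/2$, and similarly for columns.

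Link a fitted class to a true class if it receives mass at least $c_0m$ from it. For small $c_0$, every fitted class and every true class has a link. For links $(k,a)$ and $(l,b)$, inequality (2) gives $|\hat\theta_{kl}-\theta^*_{ab}|\lesssim m^{-1/2}$.

By A1, each fitted class has exactly one link, which defines surjective parent maps. A second use of (2) and A1 shows that the total mass assigned to wrong parents is $O(1)$.

If $a(k')=z_i^*\ne a(k)$, optimality of $\hat u_i$ now gives
$$\log\frac{\hat u_{ik}}{\hat u_{ik'}}=\sum_j\log\frac{f_{\theta^*_{a(k)w_j^*}}(Y_{ij})}{f_{\Theta^*_{ij}}(Y_{ij})}+O(\sqrt m\log m)\le-cm.$$
Columns are symmetric, so (1) follows.

Pass to the pruned state, whose weights are bounded below, and put $A=\sqrt m\max|\eta_{kl}|\lesssim1$. Among children of one parent, optimality gives
$$u_{ik}\propto s_k\exp\Big\{\sum_l\eta_{kl}(Wv^l)_i+O(e^{-cm})\Big\},\tag{5}$$
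where $s$ is a probability vector that is bounded below and does not depend on $i$. The exponents have bounded mean square. Hence, for any fixed $\epsilon>0$, all but $\epsilon m$ rows give probability at least $c(\epsilon)$ to each child. Call these rows *soft*. The same holds for columns.

**Step 2: the mean-field gap removes interactions.** Let $\delta_*$ be the maximum of
$$|\eta_{kl}-\eta_{k'l}-\eta_{kl'}+\eta_{k'l'}|$$
over siblings $k,k'$ and siblings $l,l'$. We claim that
$$\delta_*\le(\log m)/m.\tag{6}$$

Let $p_i(\cdot\mid w)$ be the exact posterior of row label $i$ given the column labels, under the parameters of the state. By Lemma 5, (3) and (4), the divergence from $q$ to the posterior is $O(\log m)$. The chain rule gives
$$\sum_i\mathbb E_{w\sim v}KL(u_i\|p_i(\cdot\mid w))\lesssim\log m.\tag{7}$$

Suppose (6) fails, and take indices attaining $\delta_*$. For $i\in R_{a(k)}$, the log odds $\log\{p_i(k\mid w)/p_i(k'\mid w)\}$ is a constant plus the sum over $j$ of the independent terms
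$$(\eta_{kw_j}-\eta_{k'w_j})W_{ij}-\psi_{kw_j}+\psi_{k'w_j}.$$
Since $\psi_{kl}=O(1/m)$, each term has range $O(\delta_*\log m)$. Its variance is at least $c\delta_*^2$ whenever $j\in C_{b(l)}$ is soft and $|W_{ij}|\ge c$. For small $\epsilon$, there are at least $cm$ such columns.

By Berry–Esseen, the log odds differs from $\log(u_{ik}/u_{ik'})$ by at least $c\delta_*\sqrt m$ with probability at least $1/2$. If row $i$ is soft, Pinsker's inequality bounds its term in (7) below by $c\min(1,m\delta_*^2)$. The sum is then at least $c\log^2m$, a contradiction.

**Step 3: a one-way expansion.** Write $\psi''_{ab}=\psi''(\theta^*_{ab})$. For $i\in R_a$, define $x_i\in\mathbb R^{J_2}$ and $G_a$ by
$$x_i[b]=\frac{\sum_{j\in C_b}W_{ij}}{\sqrt{N'_b\psi''_{ab}}},\qquad G_a=\frac1{\sqrt{N_a}}\sum_{i\in R_a}(x_ix_i^\top-I).$$
Define $y_j$ and $G_b'$ symmetrically. Let $Z_{ab}$ be the standardized sum of $W$ over block $(a,b)$.

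For weights $\sigma_k\ge c$ on the children of $a$ and bounded vectors $\mu_k$ with $\sum\sigma_k\mu_k=0$, set
$$A_a=\max_k\|\mu_k\|,\qquad S_a=\sqrt{N_a}\sum_k\sigma_k\mu_k\mu_k^\top,$$
$$\ell_a=\sum_{i\in R_a}\log\sum_k\sigma_ke^{\langle\mu_k,x_i\rangle-\|\mu_k\|^2/2}.$$
By Taylor's theorem, a summand equals
$$h_2+h_3+h_4-h_2^2/2+O(A_a^5(1+\|x_i\|)^5).$$
Here $h_r$ is a combination of Hermite polynomials of degree $r$ with coefficients $O(A_a^r)$, and $h_2=\langle S_a,x_ix_i^\top-I\rangle/(2\sqrt{N_a})$.

Empirical moments of the $x_i$ of order at most four differ from Gaussian moments by $O_P(m^{-1/2})$. Therefore, uniformly,
$$\ell_a=\tfrac12\langle S_a,G_a\rangle-\tfrac14\|S_a\|^2+O_P(\sqrt mA_a^3)+O(mA_a^5).\tag{8}$$
We also have
$$\ell_a\le O_P(\sqrt mA_a^2)-cmA_a^4.\tag{9}$$
For small $A_a$, this follows from (8) and $\|S_a\|\asymp\sqrt mA_a^2$. For $A_a$ bounded away from zero, $\ell_a/N_a$ converges uniformly to minus the divergence from $N(0,I)$ to the mixture. That divergence is bounded below by compactness.

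**Step 4: decoupling.** Within each true block, write
$$\eta_{kl}=\eta^0_{ab}+\alpha_{kb}+\beta_{al}+\delta_{kl},$$
with $\alpha,\beta,\delta$ centered under $\sigma$ and $\tau$. Then $|\delta_{kl}|\le\delta_*$. Put
$$t_{ab}=\eta^0_{ab}\sqrt{N_aN_b'\psi''_{ab}},\qquad \mu_k[b]=\alpha_{kb}\sqrt{N_b'\psi''_{ab}}.$$
Define $S_b',\ell_b',A_b'$ from $\beta$ in the same way. Let $\tilde u^k=u^k-\sigma_k1_{R_{a(k)}}$, and define $\tilde v^l$ similarly.

Up to terms common to all siblings, the exponent in (5) is $\langle\mu_k,x_i\rangle+\sum_l\delta_{kl}(W\tilde v^l)_i$. By (6), the second term has Euclidean norm $O(\log m)$ as a vector in $i$. Expand (5) to first order, and average over $i$ to compare $s$ with $\sigma$. This gives
$$\tilde u^k_i=\sigma_k\langle\mu_k,x_i\rangle+r^k_i,\qquad\|r^k\|=O_P(\sqrt mA^2+\log m),\tag{10}$$
and the same statement for columns.

Next,
$$\sum_{i\in R_a,\,j\in C_b}x_i[b']\,W_{ij}\,y_j[a']=O_P(m).\tag{11}$$
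Indeed, the left side is $O(1/m)$ times a sum of products $W_{ij'}W_{ij}W_{i'j}$. View the entries as edges of a bipartite graph. A nonzero term in the second moment consists of two three-edge walks in which every edge occurs at least twice overall. If the walks share an edge, their union is connected and has at most three edges. Otherwise each walk uses a single edge. In both cases there are at most four free indices, which proves (11).

By (6), (10), (11) and the operator norm bound,
$$\sum_{k,l}\delta_{kl}(\tilde u^k)^\top W\tilde v^l=O_P(\mathcal E),\qquad\mathcal E=\sqrt mA^3\log m+A\log^2m+m^{-1/2}\log^3m.$$

Replacing $\psi_{kl}$ by $\psi''_{ab}\eta_{kl}^2/2$ changes $F$ by $O(\sqrt mA^3)$. The four components of $\eta$ are orthogonal in this quadratic form. Drop the negative quadratic term in $\delta$, and maximize the row and column terms over $u$ and $v$. We obtain
$$F(x)\le\langle t,Z\rangle-\tfrac12\|t\|^2+\sum_a\ell_a+\sum_b\ell_b'+O_P(\mathcal E).\tag{12}$$

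We have $F(x)\ge-o(1)$, $\|t\|\lesssim\sqrt m$, and
$$A\lesssim\|t\|/\sqrt m+\max_a A_a+\max_b A_b'+(\log m)/\sqrt m.$$
Thus (9) and (12) imply $mA^4=O_P(1+\sqrt mA^2+\mathcal E)$. Since $A\lesssim1$, this first gives $\sqrt mA^2=O_P(\log m)$. Then $\mathcal E=o_P(1)$, and a second use gives $A=O_P(m^{-1/4})$. This proves Theorem 1.

**Step 5: the limit.** The block-diagonal matrix $S=\bigoplus S_a$ is positive semidefinite of rank at most $e_1$. Define $Q_{1,m}$ like $Q_1$, using the matrices $G_a$. Then $\langle S,\bigoplus G_a\rangle\le\sqrt{Q_{1,m}}\|S\|$. With the corresponding column quantities, (8) and (12) give
$$\begin{aligned}F(x)\le{}&\tfrac12\|Z\|^2+\tfrac14(Q_{1,m}+Q_{2,m})-\tfrac12\|t-Z\|^2\\&-\tfrac14\big(\|S\|-\sqrt{Q_{1,m}}\big)^2-\tfrac14\big(\|S'\|-\sqrt{Q_{2,m}}\big)^2+o_P(1).\end{aligned}\tag{13}$$

To attain this bound, take $t=Z$ and $\delta=0$, and let $S_a$ retain the selected positive eigenvalues of $G_a$. Give parent $a$ at least $1+\operatorname{rank}S_a$ equally weighted children, as A3 permits. A linear image of a regular simplex provides centered vectors $\mu_k$ realizing $S_a$. Let $u_i$ be the posterior in this mixture, and treat the columns in the same way.

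The averages of the $u_i$ need not equal $\sigma$ here, so the quadratic term has cross terms. However,
$$\sum_ku_{ik}\mu_k=S_ax_i/\sqrt{N_a}+O(A_a^3(1+\|x_i\|^2)),$$
which gives $\sum_kn_k\alpha_{kb}=O_P(m^{-1/4})$ within each parent. The same holds for $\beta$, and $\eta^0=O_P(1/m)$. The cross terms are therefore $o_P(1)$, and
$$\mathrm{ELBO}_K=\tilde\Lambda+\tfrac12\|Z\|^2+\tfrac14(Q_{1,m}+Q_{2,m})+o_P(1).$$

At the maximizer, the three negative squares in (13) must then vanish in probability. The four components of the fitted error are orthogonal within each true block. By (6) and (10), the weighted squared error is
$$\|t\|^2+\|S\|^2+\|S'\|^2+o_P(1)=\|Z\|^2+Q_{1,m}+Q_{2,m}+o_P(1).$$

It remains to identify the law. Up to $o_P(1)$, the entries of $Z,G_a,G_b'$ are multilinear polynomials in the standardized entries of $W$. They have degree at most two, bounded variances and vanishing maximal influences. For such polynomials in independent variables with bounded third moments, replacing the variables by Gaussians does not change the limit law (Mossel et al., 2010).

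For Gaussian $W$, the block sums, the centered row sums and the centered column sums are independent. Centering changes $G_a,G_b'$ by $o_P(1)$, and the central limit theorem gives independent GOE limits. This proves Theorem 2. ∎

*Proof of Corollary 3.* If $K_1<J_1$ or $K_2<J_2$, the pigeonhole principle and A1 give $\|\Theta_\omega-\Theta^*\|^2\gtrsim m^2$ for every labeling. By (2), such a model loses at least $cm^2$. By Theorem 2, every other model gains only $O_P(1)$. ∎

## C. Proof of Theorem 4: Reduction and Upper Bound

In the Gaussian model, write $\Xi_\omega=(\eta_{z_iw_j})$ and $\bar\Xi=\mathbb E_q\Xi_\omega$. Then
$$F(x)=\langle\bar\Xi,W\rangle-\tfrac12\mathbb E_q\|\Xi_\omega\|^2-H.$$
Let $\Gamma(W)$ be the maximum of $F$ over states with $|\eta_{kl}|\le\sqrt m$. It is nonnegative and convex in $W$.

Let $P_z,P_w$ be the projections onto vectors that are constant on the classes of $z,w$. Let $\Psi$ be the largest squared norm among the rows of $(Y-\Theta_\omega)P_w$, the columns of $P_z(Y-\Theta_\omega)$, and the matrix $P_z(Y-\Theta_\omega)P_w$.

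**Lemma 6.** *W.h.p., $\mathbb E_q\Psi\lesssim\log m$ whenever $|\theta_{kl}|\le m$ and $\mathrm{ELBO}\ge\Lambda-\log m$.*

*Proof.* If $Y$ is drawn with mean $\Theta_\omega$, then $\Psi$ is a maximum of $O(m)$ chi-square variables with bounded degrees of freedom. Hence
$$\sum_\omega p_{\pi,\rho}(\omega)f(Y\mid\Theta_\omega)e^{\Psi/4}$$
has integral $O(m)$, where $p_{\pi,\rho}$ is the prior law of the labels. By Jensen's inequality, its logarithm is at least $\mathrm{ELBO}+\mathbb E_q\Psi/4$. Apply Lemma 5 with the same rounding. ∎

**Lemma 7.** *W.h.p., every maximizer satisfies (1). Its pruned state has $F\ge\Gamma-o(1)$, and $\mathrm{ELBO}_K-\mathrm{ELBO}_J=\Gamma+O_P(1)$.*

*Proof.* On nonempty blocks, $\hat\theta$ is a weighted average of the data. Parameters of empty blocks can be set freely. Thus Lemma 6 applies.

Inequality (2) gives $\mathbb E_q\|\Theta^*(I-P_w)\|^2\lesssim m$. Each row of $\Theta^*$ is repeated at least $cm$ times, so $\mathbb E_q\|(I-P_w)\Theta_i^*\|^2\lesssim1$. For $i,i'$ in different true classes, take the inner product of $P_w(Y_i-Y_{i'})$ with $\Theta_i^*-\Theta_{i'}^*$. This gives
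$$\mathbb E_q\|P_w(Y_i-Y_{i'})\|^2\gtrsim m.$$

Put $E_{ik}=\mathbb E_q\|P_wY_i-(\hat\theta_{kw_j})_j\|^2$. For each $k$, the rows with $E_{ik}<cm$ therefore lie in one true class. Call it $a(k)$, choosing arbitrarily if there are no such rows.

Optimality gives $\hat u_{ik}\propto\hat\pi_ke^{-E_{ik}/2}$. Each row has a class $k'$ with $\hat u_{ik'}\ge1/K_1$. For this class, $\hat\pi_{k'}\ge1/(K_1m)$, and $E_{ik'}\lesssim\log m$ by Lemma 6. Thus $\hat u_{ik}\le m^Ce^{-E_{ik}/2}$, which proves (1) and surjectivity. Columns are symmetric.

The other claims follow from (3) and (4), since $\Gamma=\|Z\|^2/2$ w.h.p. when $K=J$. ∎

**Proposition 8.** *W.h.p., every state with $F\ge\Gamma-1$ satisfies $\|\bar\Xi\|^2\lesssim m$ and*
$$\Gamma\le\frac\kappa2\log m+\Big(\frac D4-1\Big)\log\frac{(1+\|\bar\Xi\|)^2}m+C\log\log m.\tag{14}$$

*Proof.* We localize a sum of maximized likelihoods of the type introduced by Shtarkov (1987).

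Let $U_0,V_0$ be the spans of the true row and column class indicators, and put $\mathcal A=\mathbb R^{m_1}\otimes V_0+U_0\otimes\mathbb R^{m_2}$. We work on the preceding high-probability events, together with
$$\|P_{U_0\otimes V_0}W\|\le\log m,\qquad\|P_{\mathcal A}W\|^2\le\dim\mathcal A+\sqrt m\log m.\tag{15}$$
Fix $g\ge0$ and $r\ge1$. Consider the event that $\Gamma\in[g,g+1]$ and some state has $F\ge\Gamma-1$ and $r\le1+\|\bar\Xi\|\le2r$. Since $\bar\Xi$ has bounded rank,
$$\tfrac12\mathbb E_q\|\Xi_\omega\|^2+H\le\langle\bar\Xi,W\rangle+1\le h:=C\sqrt m\,r.$$
In particular, $r\lesssim\sqrt m$.

*Rounding the weights.* First mix each weight vector with a proportion $m^{-2}$ of the uniform vector. This costs $o(1)$. Within each parent, round all weights except the largest, randomly and without bias, to adjacent integer powers of $1+h^{-1/2}$. Give the remaining mass to the largest.

The new weights are $\sigma'_k=\sigma_k(1+\epsilon_k)$, where $\mathbb E\epsilon_k=0$, $|\epsilon_k|\lesssim h^{-1/2}$ and $\sum_k\sigma_k\epsilon_k=0$. Put
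$$\bar\epsilon_i=\sum_ku_{ik}\epsilon_k,\qquad u'_{ik}=u_{ik}(1+\epsilon_k-\bar\epsilon_i).$$
Then $\mathbb Eu'=u$. The inequality $\log(1+t)\le t$ gives
$$KL(u_i'\|\sigma')\le\sum_ku'_{ik}\log(u_{ik}/\sigma_k)-\bar\epsilon_i+2\bar\epsilon_i^2.$$
By Pinsker's inequality, $\bar\epsilon_i^2\lesssim KL(u_i\|\sigma)/h$.

Round the columns independently. The rest of $F$ is bilinear in $(u,v)$, so some outcome has $F(x')\ge g-C$. It also satisfies $\|\bar\Xi'-\bar\Xi\|\lesssim1$ and $\mathbb E_{q'}\|\Xi_\omega\|^2\lesssim h$. Its parent maps and weights belong to a fixed list of size $O((\sqrt h\log m)^{e_1+e_2})$.

*Sampling a labeling.* Let $p$ be the product law with weights $\sigma',\tau'$, and set
$$\ell(\omega)=\log\frac{p(\omega)}{q'(\omega)}+\langle\Xi_\omega,W\rangle-\tfrac12\|\Xi_\omega\|^2.$$
We have $\mathbb E_{q'}\ell\ge g-C$, and $\mathbb E_{q'}e^\ell\le m^C$ by Lemma 5. Truncating $\ell$ at a large multiple of $\log m$ shows that $q'(\ell\ge g-C-1)\ge c/\log m$. On this set, with $X_\omega=P_zWP_w$,
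$$q'(\omega)\lesssim e^{-g}p(\omega)e^{\|X_\omega\|^2/2}.\tag{16}$$

Given $w$, the total variance of row $i$ of $\Xi_\omega$ is at most its mean squared distance to $P_wW_i$. The same holds for columns. Efron–Stein and Lemma 6 therefore give
$$\operatorname{Var}_{q'}\langle\bar\Xi,\Xi_\omega\rangle\lesssim r^2\log m.$$
Lemma 6 also gives $\mathbb E_{q'}\|X_\omega-\Xi_\omega\|^2\lesssim\log m$.

Outside a set of $q'$-probability $O(\log^{-2}m)$, it follows that $\|X_\omega\|^2\le h\log^3m$ and, if $r\ge\log^3m$, that $\langle\bar\Xi,X_\omega\rangle\ge r^2/2$. Evaluating the original state at perturbed data, the last inequality implies
$$\Gamma(W+tX_\omega)\ge\Gamma(W)-1+tr^2/2\quad\text{for all }t\ge0.\tag{17}$$

Let $\mathcal S_\omega$ be the set of matrices satisfying (15), $\Gamma\in[g,g+1]$ and $\|X_\omega\|^2\le h\log^3m$, together with (17) when $r\ge\log^3m$. By (16), our event has probability at most
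$$Ce^{-g}\log m\sum_{p\text{ in the list}}\ \sum_\omega p(\omega)\,\mathbb E\big[e^{\|X_\omega\|^2/2};\mathcal S_\omega\big].\tag{18}$$

*A volume bound.* Fix $\omega$ and condition on $W-X_\omega$. The exponential in (18) cancels the Gaussian density of $X_\omega$, leaving the volume of a section of $\mathcal S_\omega$.

Split $X_\omega$ into its part in $U_0\otimes V_0$, its remaining part in $\mathcal A$, and its part orthogonal to $\mathcal A$. Their dimensions are at most $J_1J_2$, $d$ and $e_1e_2$. By (15), the second part has squared norm at most
$$(\dim\mathcal A+\sqrt m\log m-\chi^2)_+,$$
where $\chi^2$ depends only on $W-X_\omega$ and has $\dim\mathcal A-O(1)$ degrees of freedom. The section thus lies in a product of centered balls with expected volume at most $(\log m)^Cm^{d/4}h^{e_1e_2/2}$.

If $X$ and $(1+t)X$ both lie in the section, (17) forces $t\le4/r^2$. In polar coordinates, the section therefore fills at most a fraction $C/r^2$ of this product of balls. For $r<\log^3m$, the same bound holds trivially up to a power of $\log m$.

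Hence (18) is at most
$$(\log m)^Ce^{-g}m^{d/4}(\sqrt m\,r)^{D/2}r^{-2}.$$
Summing over dyadic $r$ and over integers $g$ beyond the corresponding threshold proves (14). ∎

**Proposition 9.** *If $e_1,e_2\ge1$, then $\Gamma\ge(\kappa/2-o_P(1))\log m$.*

Theorem 4 follows from Lemma 7 and these two propositions. Indeed, $e_1,e_2\ge1$ and $e_1+e_2\ge3$ imply $D\ge5$. Then (14) gives the matching upper bound on $\Gamma$. Together with Proposition 9, it also forces $\|\bar\Xi\|^2\ge m^{1-o_P(1)}$.

## D. Proof of Proposition 9

We construct many candidate biclusters, and associate disjoint events with them by a change of measure. Condition on the true labels, and let $P_0$ be the standard Gaussian law of $W$.

Choose small constants $t_0,\varepsilon,\lambda,\zeta$, in that order. In this appendix, $c$ and $C$ do not depend on $\varepsilon,\lambda,\zeta$. The symbols $O$, $o$ and $\lesssim$ may depend on them.

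### D.1. Candidates

Place all surplus classes in $R_1$ and $C_1$. Number the children $a=0,\dots,e_1$ and $b=0,\dots,e_2$. Set
$$L=\varepsilon\log m,\qquad n=N_1e^{-L},\qquad n'=\lambda n.$$
For $a,b\ge1$, let $M^\circ_{ab}$ be proportional to $1+b/e_2+\zeta a$, with mean square $2(1+\lambda)L$. For small $\zeta$:

- the entries are within a factor two of each other;
- their pairwise differences are $\gtrsim\sqrt L$, and at least $c\sqrt L$ within a row;
- each row has mean square at least $2(1+\lambda-\lambda t_0/2)L$.

A labeling $w$ of $C_1$ is *admissible* if each class $b\ge1$ has size $n_b'\in[n'/e_2,(1+1/L)n'/e_2]$. Put
$$T=\{j:w_j\ge1\},\qquad p(w)=\prod_{b=0}^{e_2}(n_b'/N_1')^{n_b'},\qquad\chi_b=\frac{1_{\{w=b\}}-(n_b'/N_1')1_{C_1}}{\sqrt{n'}}.$$

Take weights $\sigma_a$, numbers $M_{ab}$ and $\nu_{tb}$ for $a,b\ge1$ and $t\in[J_1]$, and vectors $\alpha_a\in V_0$. Define
$$g_0=0,\quad g_a=\sum_bM_{ab}\chi_b+\alpha_a,\quad\nu_t=\sum_b\nu_{tb}\chi_b,\quad\mu_a=\nu_1+g_a-\sum_{a'}\sigma_{a'}g_{a'}.$$
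Let the following coordinates range over grids of mesh $m^{-1/2+\varepsilon}$:

- $\log(e_1\sigma_a)+L\in[0,1/L]$, for $a\ge1$;
- $M_{ab}-M^\circ_{ab}\in[0,L^{-1/2}]$, for $(a,b)\ne(1,1)$;
- all $\nu_{tb}$ and all orthonormal coordinates of the $\alpha_a$, in $[0,m^{-1/4}]$.

A *candidate* $s$ is an admissible $w$ together with a grid point. Under its law $P_s$, the rows of $W$ are independent. Those in $R_1$ have law $\sum_a\sigma_aN(\mu_a,I)$, and those in $R_t$, $t>1$, have law $N(\nu_t,I)$. Put
$$V_s=\log(dP_s/dP_0)+\log p(w).$$
This function is convex in $W$. It equals $F$ for hard column labels and exact row posteriors, so $V_s\le\Gamma$.

We now choose $M_{11}=M_{11}^\circ+O(L^{-1/2})$. Throughout this range,
$$\|\mu_a-\mu_0\|^2\ge(2+\lambda)L,\qquad\|\mu_a-\mu_{a'}\|^2\gtrsim L\quad(a\ne a',\ a,a'\ge1).\tag{19}$$
Chernoff's bound and (19) show that the Bayes error for a row label is at most $e^{-L}m^{-c'}$, for some $c'>0$. By Fano's inequality, the mutual information between label and row is $e^{-L}(L+O(1))$.

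The divergence from the row mixture to $N(0,I)$ is $\frac12\sum_a\sigma_a\|\mu_a\|^2$ minus this information. Also, $\log p(w)=-n'L+O(n)$. Hence
$$\mathbb E_sV_s=\frac n{2e_1e_2}\sum_{a,b}M_{ab}^2-(1+\lambda)nL+O(n).$$
By continuity, we can choose $M_{11}$ in the stated range so that $\mathbb E_sV_s=0$.

By Stirling's formula, $\sum_wp(w)\asymp(\sqrt{n'}/L)^{e_2}$. Counting the grid points gives
$$m^{(\kappa+1)/2-C\varepsilon}\le\Pi:=\sum_sp(w)\le m^{(\kappa+1)/2}.\tag{20}$$

Call two candidates *far* if $|T\cap T'|<t_0n'$. Call them *close* if their column labelings differ in at most $nL^{-3/2}$ places.

### D.2. Excluding intermediate overlaps

Call $\omega=(z,w)$ *regular* if $w$ is admissible and each row class $a\ge1$ has between $(1-2/L)n/e_1$ and $(1+2/L)n/e_1$ members. Let $S=\{i:z_i\ge1\}$. Let $B_\omega$ equal $M^\circ_{z_iw_j}/\sqrt{n'}$ on $S\times T$, and zero elsewhere.

For another regular $\omega'$, let $\delta n$ be the total Hamming distance from $\omega$. Put
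$$x=|S'\setminus S|/n,\qquad y=|T'\setminus T|/n',\qquad \mathcal O=(S\cap S')\times(T\cap T'),$$
$$U_1=(B_{\omega'}-B_\omega)1_{\mathcal O},\qquad U_2=B_\omega1_{\mathcal O^c},\qquad U_3=B_{\omega'}1_{\mathcal O^c}.$$
Say that $s$ is *certified* if some regular $\omega$ with its column labeling satisfies
$$|\langle U_j,W-B_\omega\rangle|\le\|U_j\|\Big(1_{\{j=3\}}\sqrt{2nL(x+\lambda y)}+L^{-1/8}\sqrt{\delta nL}\Big)\tag{21}$$
for $j=1,2,3$ and all regular $\omega'$ with $\delta\ge L^{-3/2}$.

**Lemma 10.** *A candidate $s$ is certified with $P_s$-probability $1-O(m^{-2})$. Two candidates certified by the same $W$ are either far or close.*

*Proof.* The generated labeling is regular except with probability $O(m^{-2})$. Given a regular labeling, $W-B_\omega$ is standard Gaussian noise plus a matrix of norm $O(\sqrt{n/L})$.

For fixed $\delta,x,y$, the logarithm of the number of possible $U_1$ or $U_2$ is $O(\delta n\log L)$. For $U_3$, choosing the new rows and columns adds $nL(x+\lambda y)$. Gaussian tails and a union bound give (21).

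Now suppose that $\omega,\omega'$ certify two candidates that are not far, and that $\delta\ge L^{-3/2}$. Exchanging $\omega$ and $\omega'$ exchanges $U_2$ and $U_3$. Subtracting the two certificates gives
$$\|U_1\|^2=o(\delta nL),\qquad\|U_3\|^2\le2nL(x+\lambda y)+o(\delta nL).$$
On the other hand, with $\bar x=|S\cap S'|/n=1-x+o(1)$,
$$\|U_3\|^2\ge2nL\{x(1+\lambda-\lambda t_0/2)+\bar xy/4\}.$$
Since $y\le1-t_0+o(1)$, we get
$$x\lambda t_0/2+\bar xy(1/4-\lambda)=o(\delta).$$
Thus $x,y=o(\delta)$. The same holds with $\omega,\omega'$ exchanged.

Therefore $(1-o(1))\delta n$ label disagreements lie in $S\cap S'$ or $T\cap T'$. The entries of $M^\circ$ are separated, so $\|U_1\|^2\gtrsim\delta nL$. This is a contradiction. ∎

### D.3. Close and far competitors

**Lemma 11.** *With $P_s$-probability $1-O(m^{-2})$, every close $s'\ne s$ has $V_{s'}<V_s-1$.*

*Proof.* For close candidates,
$$\Delta:=\max_{0\le a\le e_1}\{\|\mu_a-\mu_a'\|+|\log(\sigma_a/\sigma'_a)|\}=o(1).$$
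Work in the span of the means, which has bounded dimension. Consider the unit ball around a mean $\mu_a$ attaining this maximum. By (19), the other components carry a polynomially small share of either density on that ball. The log density ratio there is
$$\log(\sigma_a'/\sigma_a)+\langle\mu_a'-\mu_a,X-\mu_a\rangle+o(\Delta).$$
The squared Hellinger distance between the row laws is thus at least $ce^{-L}\Delta^2$. The Hellinger affinity of $P_s$ and $P_{s'}$ is at most $e^{-cn\Delta^2}$.

By Markov's inequality, $P_s(V_{s'}\ge V_s-1)$ is at most this affinity times $\sqrt{e\,p(w')/p(w)}$.

If $w,w'$ differ in $j\ge1$ places, those coordinates give $\Delta^2\ge cjL/n'$. The affinity is then at most $m^{-c\varepsilon j/\lambda}$. There are at most $m^{Cj}$ such candidates, and $p(w')/p(w)\le m^{Cj}$. For small $\lambda$, the total probability is $O(m^{-2})$.

If $w=w'$, some grid coordinate differs. Then either $\Delta$ or some $\|\nu_t-\nu_t'\|$ with $t>1$ is at least $cm^{-1/2+\varepsilon}$. The affinity is at most $\exp(-cm^\varepsilon)$, and there are only polynomially many grid points. ∎

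**Lemma 12.** *For every $g$, $\displaystyle\sum_{s'\text{ far from }s}P_s(V_{s'}\ge g)\lesssim\Pi e^{-g}n^{-1/2}$.*

*Proof.* Let $\mathcal Z=\mathbb E_0[(dP_s/dP_0)(dP_{s'}/dP_0)]$ and $\varrho=\max_{b,b'}|\langle\chi_b,\chi'_{b'}\rangle|\le t_0$. For independent $a\sim\sigma$ and $a'\sim\sigma'$, the variable
$$\xi=\langle\mu_a,\mu'_{a'}\rangle-\langle\nu_1,\nu_1'\rangle$$
has mean zero. The parameter ranges give
$$|\xi|\le CL\varrho+1,\qquad\mathbb E\xi^2\lesssim e^{-2L}(L^2\varrho^2+1/m).$$
Choose $t_0$ so that $|\xi|\le L/2+1$. Since $e^\xi\le1+\xi+\xi^2e^{|\xi|}$, we have $\mathbb Ee^\xi=1+o(1)$ and
$$\log\mathcal Z=\sum_tN_t\langle\nu_t,\nu_t'\rangle+N_1\log\mathbb Ee^\xi\le C\sqrt m\,\varrho+o(n')\varrho^2+1.$$

For uniform $w'$ with given class sizes, Bernstein's inequality for sampling without replacement gives
$$P(\varrho\ge t)\le Ce^{-c\min(mt^2,\,n't)}.$$
Since $n'\gg\sqrt m$, the average of $\mathcal Z1_{\rm far}$ over $w'$ is $O(1)$.

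Let $\tilde P$ be the law whose density is the product of the two likelihood ratios divided by $\mathcal Z$. Then
$$P_s(V_{s'}\ge g)=p(w')\,\mathcal Z\,\tilde{\mathbb E}[e^{-V_{s'}};V_{s'}\ge g].\tag{22}$$
Under $\tilde P$ the rows remain independent. Those in $R_1$ are Gaussian mixtures with means $\mu_a+\mu'_{a'}$.

Component $(0,0)$ has weight $1-o(1)$, and under it the row's contribution to $V_{s'}$ is at most 2 with probability at least $1/2$. Component $(0,1)$ has weight of order $e^{-L}$, and under it the contribution tends to infinity in probability, by (19). Each row's contribution therefore avoids any given unit interval with probability $\gtrsim e^{-L}$.

The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that if independent summands avoid every unit interval with probabilities at least $p_i$, their sum gives each unit interval mass at most $C(\sum p_i)^{-1/2}$. Thus the expectation in (22) is $\lesssim e^{-g}n^{-1/2}$. Summing over $s'$ proves the lemma. ∎

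### D.4. Completing the proof

Fix $s$, and let $g=(\kappa/2+C_1\varepsilon)\log m$, with $C_1$ chosen below.

Gaussian Poincaré bounds the expected variance of $V_s$ given $z$ by $CnL$. The conditional mean of one row's contribution is at most $CL$ in absolute value, so $\operatorname{Var}_s\mathbb E_s[V_s\mid z]\le CnL^2$. Hence $|V_s|\le C\sqrt nL$ with probability at least $0.9$.

Given $z$, let $\xi\sim N(0,1)$ be the noise coordinate in the direction $1_S1_T^\top/\sqrt{|S||T|}$. W.h.p., $z$ is regular and at least half the rows of $S$ have posterior probability at most $1/2$ of class 0. Varying $\xi$ over $[-L,L]$ changes these posteriors by factors $1+o(1)$. On that interval,
$$c\sqrt{nL}\le\partial V_s/\partial\xi\le C\sqrt{nL}.$$

Take $I=[-C_0\sqrt L,C_0\sqrt L]$ with $C_0$ large. With probability at least $1/2$ over $z$ and the other noise coordinates, $V_s\in[g,g+1]$ on a subinterval of $I$ of length at least $c/\sqrt{nL}$.

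The values of $\xi$ for which every far $s'$ has $V_{s'}<g$ form an interval, by convexity. If it fails to contain $I$, then a far competitor reaches $g$ with conditional probability at least $m^{-C_0^2\varepsilon}$. By Lemma 12 and (20), this failure has probability $o(1)$ when $C_1=C_0^2+2$.

Let $\mathcal F_s$ be the event that:

- $V_s\in[g,g+1]$ and $s$ is certified;
- every far $s'$ has $V_{s'}<g$;
- every close $s'\ne s$ has $V_{s'}<V_s-1$.

The density of $\xi$ on $I$ is at least $m^{-C_0^2\varepsilon}$. Together with Lemmas 10 and 11, this gives $P_s(\mathcal F_s)\ge m^{-1/2-C\varepsilon}$.

By Lemma 10, the events $\mathcal F_s$ are disjoint. Changing measure and using (20),
$$P_0(\Gamma\ge g)\ge e^{-g-1}\sum_sp(w)P_s(\mathcal F_s)\ge m^{-C\varepsilon}.$$

It remains to raise this probability to $1-o(1)$. For a convex function $\Gamma$ of a standard Gaussian vector, Ehrhard's inequality (1983) states that
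$$\varphi(t)=\Phi^{-1}\big(P_0(\Gamma\le t)\big)$$
is concave, where $\Phi$ is the normal distribution function. Its use for lower tails follows Paouris and Valettas (2018).

We have shown that $\varphi(g-1)\le C\sqrt{\varepsilon\log m}$. For fixed $\eta,\sigma,\tau$, the sum
$$\sum_\omega p_{\sigma,\tau}(\omega)e^{\langle\Xi_\omega,W\rangle-\|\Xi_\omega\|^2/2}$$
has mean one and dominates $e^F$. Rounding as in Lemma 5 and applying Markov's inequality gives $P_0(\Gamma>C_2\log m)\le1/m$. Thus $\varphi(C_2\log m)\ge\sqrt{\log m}$.

For small $\varepsilon$, concavity implies that $\varphi$ has slope at least $c/\sqrt{\log m}$ to the left of $g-1$. Hence $\varphi(g-C_3\sqrt\varepsilon\log m)\to-\infty$ for a large constant $C_3$. So $\Gamma\ge(\kappa/2-C_3\sqrt\varepsilon)\log m$ w.h.p. Since $\varepsilon$ is arbitrarily small, Proposition 9 follows. ∎
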